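# The Exact Cost of Censoring for Gamma Kernel Estimators, without Mixing Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mean integrated squared error (MISE) of gamma kernel density and hazard rate estimators when lifetimes with a common bounded density are right censored by an independent i.i.d. sequence. For bandwidths with $b\log n\to0$ and $nb^{1/2}/\log^2n\to\infty$, we show that censoring adds to the complete-data MISE an explicit term $Wn^{-1}b^{-1/2}$, where $W$ depends only on the marginal laws. For the density on a compact interval below the upper endpoint of the observations, this holds for every joint law of the lifetimes under which the complete-data MISE tends to zero. Under an integrability condition on the censoring, it holds on the whole half-line for every joint law, up to a factor $1+o(1)$. For the hazard rate on such a compact interval, it requires a law of large numbers and one tail bound. For smooth targets we deduce full MISE expansions for Gaussian long memory lifetimes, and for stationary $\alpha$-mixing lifetimes with $\sum_k\alpha(k)^{1/2}<\infty$. This rate condition cannot be weakened. It replaces the condition $\alpha(k)=O(k^{-\beta})$, $\beta>3$, of Bouezmarni and Rombouts, whose variance constant needs an extra term when lifetimes can be tied.

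*Key words and phrases.* Gamma kernel, Kaplan–Meier weights, arbitrary dependence, strong mixing, long memory, mean integrated squared error.

## 1 Introduction

Dependence and censoring both affect the accuracy of a smoothed lifetime distribution. They are usually handled together, by approximating the Kaplan–Meier estimator by a sum and controlling the remainder through a mixing rate. This paper separates the two effects. We compute the loss due to censoring conditionally on the lifetimes, so that dependence has to be studied only for complete data.

Let the lifetimes $T_1,\dots,T_n\ge0$ have common distribution function $F$, density $f$ and hazard rate $h=f/\bar F$, where $\bar F=1-F$. The censoring times $C_i$ are i.i.d., with $p(t)=P(C_1\ge t)$. The data are $X_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. Put $\tau=\sup\{t:\bar F(t)p(t)>0\}$.

**Definition 1.** For a stationary sequence $(T_i)$, the coefficient $\alpha(k)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over $j$, $A\in\sigma(T_i,i\le j)$ and $A'\in\sigma(T_i,i\ge j+k)$.

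Order the data as $X_{(1)}\le\dots\le X_{(n)}$, ranking uncensored observations first in a tie. The Nelson–Aalen weights, the weights of Kaplan and Meier (1958), and the unassigned mass are
$$q_i=\frac{\delta_{(i)}}{n-i+1},\qquad \omega_i=q_i\prod_{l<i}(1-q_l),\qquad m=1-\sum_i\omega_i. \tag{1}$$

Bouezmarni and Rombouts (2006), hereafter BR, smooth these weights with the gamma kernel of Chen (2000). Their Theorem 1 gives the MISE as asymptotically
$$b^2B+n^{-1}b^{-1/2}V \tag{2}$$
when $b=O(n^{-2/5})$ and $\alpha(k)=O(k^{-\beta})$ with $\beta>3$. For censored mixing data, symmetric kernels are studied by Cai (1998) and Liebscher (2002), and wavelets by Liang, Mammitzsch and Steinebach (2005). Loudy et al. (2026) obtain almost sure rates under exponentially decaying dependence. For independent data, gamma kernel theory has been developed by Bouezmarni, El Ghouch and Mesfioui (2011) with censoring, and by Breuil and Kaakaï (2025) and Ouimet (2026) without it.

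More is known for dependent complete data. Rio (2017, Chapter 1) bounds the integrated variance of fixed-kernel estimators when $\sum\alpha(k)<\infty$. Sköld and Roberts (2003) show that repeated values in Metropolis–Hastings output inflate the variance. Hall and Hart (1990) and Hall, Lahiri and Truong (1995) find an additional MISE term under long memory.

Our main result, Theorem 1, turns complete-data MISE expansions for gamma kernels into censored-data expansions. For independent observations, splitting an asymptotic variance into a complete-data part and a censoring part is familiar from Robins and Rotnitzky (1992). To our knowledge, no such result was available for the MISE under unrestricted dependence. The closest precedents for the method are the permutation argument of Mauro (1985) for first moments of Kaplan–Meier integrals, and the martingale analysis of the logrank test with fixed event times by Li and Small (2023). We also use a discrete form of the martingale representation of Gill (1980). The new ingredient is a set of second moment bounds valid for every configuration of the lifetimes.

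Section 2 defines the estimators. Section 3 states the main theorem and its consequences under mixing and long memory. Section 4 gives the finite sample bounds behind it, and Section 5 concludes. All proofs are in the appendix.

## 2 Gamma kernel estimator

Let $K_{x,b}$ be the gamma density with scale $b$ and shape
$$\rho_b(x)=\begin{cases}x/b,&x\ge2b,\\ (x/b)^2/4+1,&0\le x<2b.\end{cases} \tag{3}$$
The estimators are
$$\hat f_b(x)=\sum_i\omega_iK_{x,b}(X_{(i)})+\iota\, mK_{x,b}(X_{(n)}),\qquad \hat h_b(x)=\sum_iq_iK_{x,b}(X_{(i)}). \tag{4}$$
BR give the unassigned mass to the last observation, which is the choice $\iota=1$. We also allow $\iota=0$.

Let $L$ stand for $f$ or $h$. Write $L=f\ell$, with $\ell=1$ or $\ell=1/\bar F$ respectively. Let $L_b^\circ$ be the estimator (4) computed from the uncensored lifetimes. With $\|\cdot\|$ the norm of $L^2[0,a]$, set
$$M=E\|\hat L_b-L\|^2,\qquad M^\circ=E\|L_b^\circ-L\|^2,\qquad \varepsilon=n^{-1}b^{-1/2}.$$
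The constants are
$$B=\frac14\int_0^ax^2L''^2\,dx,\quad V=\int_0^a\frac{f\ell^2}{p}\frac{dx}{2\sqrt{\pi x}},\quad W=\int_0^a f\ell^2\,\frac{1-p}{p}\frac{dx}{2\sqrt{\pi x}}, \tag{5}$$
with $0/0=0$. Here $B$ and $V$ are the constants in (2). Finally, $F_n$ is the empirical distribution function of the lifetimes and $D_n=\sup_t|F_n(t)-F(t)|$.

## 3 Convergence properties

**Condition 1.**

(C1) *The $T_i$ have common density $f$. The $C_i$ are i.i.d. and independent of $(T_1,\dots,T_n)$.*

(C2) *$b\log n\to0$ and $\varepsilon\log^2n\to0$.*

(C3) *One of the following cases holds, and $f$ is bounded on $[0,a']$.*

- *Case I: $0<a<a'<\tau$.*
- *Case II: $L=f$, $a\in\{\tau,\infty\}$, $a'=\infty$, and $\int_0^\infty(x^{-1/2}+\iota)f(x)/p(x)\,dx<\infty$.*

The joint law of the lifetimes is unrestricted and may change with $n$. The censoring law may have atoms. For $\iota=0$, the integral condition in Case II says only that $V$ is finite.

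**Theorem 1. (cost of censoring)** *Assume Condition 1.*

*(a) For the density in Case I, uniformly over all joint laws of the lifetimes,*
$$M-M^\circ=\varepsilon\{W+o(1)+O(\sqrt{M^\circ})\}. \tag{6}$$

*(b) For the density in Case II, with the same uniformity,*
$$M=\{1+o(1)\}M^\circ+\varepsilon\{W+o(1)\}. \tag{7}$$

*(c) For the hazard rate in Case I, suppose that*
$$D_n\to0\text{ in probability},\qquad P\{1-F_n(a')<c\}=O(n^{-2})\text{ for some }c>0. \tag{8}$$
*Then $M-M^\circ=\varepsilon\{W+o(1)\}$.*

In (a), $(M-M^\circ)/\varepsilon\to W$ whenever $M^\circ\to0$, however slowly. The cost of censoring is thus identified even when it is far smaller than the risk itself.

Neither the last term in (6) nor assumption (8) can simply be dropped. Take $T_1=\dots=T_n$ and $W>0$. Then $\hat f_b=f_b^\circ$ unless every observation is censored, and $M-M^\circ=o(\varepsilon)$. For the hazard rate, the two estimators are different harmonic sums times the same kernel, and $M-M^\circ\to-\infty$.

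Explicit expansions need smoothness.

**Condition 2.** *$L$ is twice continuously differentiable on $[0,a']$ (on $[0,\infty)$ in Case II), and $\int_0^{a'}x^2L''^2dx<\infty$.*

**Theorem 2. (MISE under strong mixing)** *Assume Conditions 1 and 2. Let $(T_i)$ be stationary with $\sum_k\alpha(k)^{1/2}<\infty$. Then*
$$U=\frac1{\sqrt\pi}\sum_{k\ge1}E\big[T_1^{-1/2}\ell(T_1)^2I(T_1=T_{1+k}<a)\big]$$
*is finite, and*
$$M=b^2B+\varepsilon(V+U)+o(b^2+\varepsilon). \tag{9}$$
*If $B>0$, the leading terms are minimized by $b^*=\{(V+U)/(4Bn)\}^{2/5}$, for which*
$$M\sim 5\cdot4^{-4/5}(V+U)^{4/5}B^{1/5}n^{-4/5}.$$

Theorem 2 covers every $\beta>2$ and assumes nothing about joint densities. It shows that the constant $V$ in (2) is correct exactly when ties in $[0,a)$ have probability zero. The conditions of BR do not exclude ties. For example, $T_i=\min(E_i,E_{i+1})$ with i.i.d. exponential $E_i$ is 1-dependent and has $U>0$.

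BR integrate up to $\tau$ for the hazard rate as well. We make no such claim, because the constant is then typically infinite. Indeed $2\sqrt\pi V\ge y^{-1/2}\{1/\bar F(y)-1\}$ for every $y<\tau$, which is unbounded if $F(\tau)=1$ and $E\sqrt{T_1}<\infty$.

The mixing rate in Theorem 2 is the weakest possible, even without ties.

**Proposition 1. (sharpness)** *Let $f$ and $p$ satisfy (C3) and Condition 2, with $f(0)>0$ and $B>0$. Let $\lambda_k>0$ be nonincreasing with $\sum\lambda_k^{1/2}=\infty$. There is a stationary sequence with marginal density $f$, no ties and $\alpha(k)\le\lambda_k$ such that, under (C1), $n^{4/5}M\to\infty$ for every bandwidth sequence satisfying (C2).*

Theorem 1 also applies beyond mixing. We illustrate this with the Gaussian transformation model used in the simulations of BR, now with long memory. Let $\Phi$ be the standard normal distribution function and $z(x)=\Phi^{-1}(F(x))$.

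**Theorem 3. (MISE under long memory)** *Assume Conditions 1 and 2. Let $T_i=F^{-1}(\Phi(Z_i))$, where $(Z_i)$ is a stationary standard Gaussian sequence with correlations $\varrho(k)\sim ck^{-\gamma}$, $c>0$, $0<\gamma<1$. Put $\sigma_n^2=\operatorname{Var}(n^{-1}\sum_{i\le n} Z_i)$. Then*
$$M=b^2B+\varepsilon V+\sigma_n^2R+o(b^2+\varepsilon+\sigma_n^2), \tag{10}$$
*where $R=\int_0^af^2z^2$ for the density and $R=\int_0^ah^2\{z-\Phi'(z)/\bar F\}^2$ for the hazard rate.*

Here $\sigma_n^2\asymp n^{-\gamma}$. So if $F(a)>0$ and $b\asymp n^{-2/5}$, formula (2) holds in this model if and only if $\gamma>4/5$.

## 4 Finite sample properties

In this section the lifetimes are fixed numbers $t_1\le\dots\le t_n$, and only the i.i.d. censoring times are random. Put
$$r_j=n-j+1,\quad p_j=p(t_j),\quad d_j=I(C_j\ge t_j),\quad Y_j=\sum_{l\ge j}I(C_l\ge t_j).$$
The $Y_j$ are nonincreasing. Let $J$ be the first index with $Y_J=0$, or $n+1$ if there is none. Define
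$$\tilde q_j=\begin{cases}d_j/Y_j,&j<J,\\1/r_j,&j\ge J,\end{cases}\qquad S_j=\prod_{l<j}(1-\tilde q_l),\qquad\tilde\omega_j=S_j\tilde q_j.$$
For $j<J$ these are the weights that (1) gives to individual $j$, and $m=S_J$. The individuals $j\ge J$ are all censored, and the $\tilde\omega_j$ share the mass $m$ equally among them. This completion uses unobserved lifetimes and serves only in the proofs.

For vectors $\phi_1,\dots,\phi_n$ in a Hilbert space, write $\bar\phi_j=r_j^{-1}\sum_{l\ge j}\phi_l$ and $\bar\phi_{n+1}=0$. Let
$$u_j=E(\tilde q_j-1/r_j)^2,\qquad v_j=E\{S_j^2(\tilde q_j-1/r_j)^2\}.$$

**Proposition 2. (moments of the weights)**

*(i) $E\tilde\omega_j=1/n$ and $E\tilde q_j=1/r_j$. Moreover*
$$E\Big\|\sum_j\tilde\omega_j\phi_j-\bar\phi_1\Big\|^2=\sum_jv_j\|\phi_j-\bar\phi_{j+1}\|^2,\qquad E\Big\|\sum_j(\tilde q_j-1/r_j)\phi_j\Big\|^2=\sum_ju_j\|\phi_j\|^2.$$

*(ii) If $p_j>0$, then $v_j\le2/(n^2p_j)$. Both $n^2v_j$ and $r_j^2u_j$ equal*
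$$\frac{1-p_j}{p_j}+O\Big(\frac1{r_jp_j^2}\Big),$$
*with an absolute constant.*

*(iii) If $p_n>0$, then $Em^2\le2/(np_n)^2$ and $E[m^2p_J/r_J;\,J\le n]\le n^{-2}$.*

The bounds in (ii) depend on the lifetimes only through $r_j$ and $p_j$. This is why the joint law does not enter $W$.

## 5 Conclusion

Under the conditions of Theorem 1, i.i.d. censoring adds the same leading term to the MISE of a gamma kernel estimator whatever the dependence between the lifetimes. Ties, slow mixing and long memory act through the complete-data risk. Dependent censoring times, data-driven bandwidths and weighted hazard risks up to $\tau$ are not covered here.

## Appendix

We write $\lesssim$ for inequality up to a constant not depending on $n$ or $b$. For a random function $Z$, put $\operatorname{Var}Z=E\|Z-EZ\|^2$. Let $\phi(t)\in L^2[0,a]$ be the function $x\mapsto K_{x,b}(t)I(t\le a')$, and put
$$\mathcal Kg(x)=\int_0^\infty K_{x,b}(t)g(t)\,dt,\qquad N(w)=\frac1n\sum_i\phi(T_i)w(T_i).$$
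The first lemma gives the kernel calculations of Chen (2000) in the form we need.

**Lemma 1.** *Let $b\to0$.*

*(i) For $y,s\ge0$,*
$$K_{by^2,b}(bs^2)\lesssim b^{-1}(1+y)^{-1}e^{-(y-s)^2/2}. \tag{11}$$

*(ii) $\|\phi(t)\|^2\lesssim\{b(t+b)\}^{-1/2}$. For $t,t'>0$ with $t\ne a$,*
$$b^{1/2}\langle\phi(t),\phi(t')\rangle\to I(t=t'<a)/(2\sqrt{\pi t}).$$

*(iii) $\mathcal K$ is uniformly bounded on $L^2(0,\infty)$, and $\mathcal Kg\to g$ for every $g$ in that space.*

*(iv) If $g\in C^2[0,\infty)$ is bounded and $xg''\in L^2$, then $b^{-1}(\mathcal Kg-g)\to xg''/2$ in $L^2(0,\infty)$.*

**Proof of Lemma 1**

(i) Let $k=\rho_b(by^2)-1$, so that $|\sqrt k-y|\le1$. Stirling's bound $\Gamma(k+1)\gtrsim(1+k)^{1/2}k^ke^{-k}$ and the inequality $k\log(s^2/k)-s^2+k\le-(s-\sqrt k)^2$ give (11).

(ii) The bound, and the limits for $t\ne t'$ or $t>a$, follow by integrating (11) with $dx=2by\,dy$. For $t=t'<a$, put $x=(\sqrt t+w\sqrt b)^2$. Stirling's formula gives $\sqrt{bt}\,K_{x,b}(t)\to(2\pi)^{-1/2}e^{-2w^2}$, and (11) permits dominated convergence in $w$.

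(iii) The kernel has integral one in $t$ and, by (11), bounded integral in $x$. Schur's test gives boundedness. Convergence holds for continuous compactly supported $g$ by dominated convergence, and extends by density.

(iv) On $[0,2b]$ the function $b^{-1}(\mathcal Kg-g)$ is bounded, so this interval is negligible. For $x\ge2b$, let $\zeta$ have density $K_{x,b}$. It has mean $x$, variance $xb$ and fourth central moment at most $6x^2b^2$. Taylor's formula gives
$$\mathcal Kg(x)-g(x)=\int k_x(t)g''(t)\,dt,$$
where $k_x(t)=E(\zeta-t)_+$ for $t\ge x$ and $k_x(t)=E(t-\zeta)_+$ for $t<x$.

We have $\int k_x(t)t^{-1}dt=E\{\zeta\log(\zeta/x)\}\le b$. The moment bounds give
$$k_x(t)\lesssim\min\{\sqrt{tb},\,t^2b^2|x-t|^{-3}\}\quad(x\le2t),\qquad k_x(t)\lesssim tb^2/x^2\quad(x>2t).$$
Hence $\int_{2b}^\infty k_x(t)\,dx\lesssim tb$. By Schur's test, the operators with kernel $I(x\ge2b)k_x(t)/(bt)$ are uniformly bounded on $L^2$.

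The probability density $2k_x/(xb)$ concentrates at $x$. So the image of any $\psi\in C_c(0,\infty)$ converges pointwise to $\psi/2$, and it is dominated by a multiple of $\min(1,x^{-2})$. By density, $L^2$ convergence holds for all $\psi\in L^2$. Take $\psi(t)=tg''(t)$. ∎

In Case I, (11) gives $\sup_{t>a'}\|K_{\cdot,b}(t)\|\lesssim e^{-c/b}$, which by (C2) is smaller than every power of $1/n$. The weights of each estimator sum to at most $1+\log n$, and each estimator has norm $\lesssim b^{-1/2}\log n\lesssim n$. We may therefore replace the kernel by $\phi$ in all estimators, with an effect $o(\varepsilon)$ on the risks. We do so from now on.

Under Condition 2, Lemma 1(iv) gives
$$\|EN(\ell)-L\|^2=b^2B+o(b^2). \tag{12}$$
In Case I, apply it to a compactly supported $C^2$ extension of $L|_{[0,a']}$.

**Proof of Proposition 2**

Let $\mathcal G_j$ be generated by $Y_1,d_1,\dots,Y_{j-1},d_{j-1},Y_j$. These variables are symmetric in $C_j,\dots,C_n$, so $P(d_j=1\mid\mathcal G_j)=Y_j/r_j$. Thus $E(\tilde q_j\mid\mathcal G_j)=1/r_j$ always, and
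$$E(\tilde q_j^2\mid\mathcal G_j)=1/(r_jY_j)\quad\text{on }\{j<J\}. \tag{13}$$
The variables $\tilde q_j-1/r_j$ are therefore martingale differences. Summing the increments of $\sum_{l<j}\tilde\omega_l\phi_l+S_j\bar\phi_j$ gives
$$\sum_j\tilde\omega_j\phi_j-\bar\phi_1=\sum_jS_j(\tilde q_j-1/r_j)(\phi_j-\bar\phi_{j+1}).$$
This proves (i).

For indices with $p_j>0$, define
$$A_j=\frac{p_jS_j^2}{r_j(Y_j+1)},\qquad A_j'=\frac{p_j^2S_j^2}{(Y_j+1)(Y_j+2)}.$$
We claim that both sequences, stopped at $J$, are supermartingales. Suppose $Y_j=y\ge1$. The passage to $j+1$ has two stages.

First, with probability $y/r_j$ we have $d_j=1$. Then $S_j$ is multiplied by $1-1/y$ and $y$ becomes $y-1$. This multiplies $S_j^2/(y+1)$ and $S_j^2/\{(y+1)(y+2)\}$ by
$$\frac{(y-1)^2(y+1)}{y^3}\le1-\frac1y\qquad\text{and}\qquad\frac{(y-1)^2(y+2)}{y^3}\le1$$
respectively. If $d_j=0$, nothing changes. The mean of the first multiplier is thus at most $1-1/r_j=r_{j+1}/r_j$.

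Second, given $\mathcal G_j$ and $d_j$, the variable $Y_{j+1}$ is binomial with parameters $y-d_j$ and $p_{j+1}/p_j$. A binomial $(k,\theta)$ variable $Y$ satisfies
$$E\frac1{Y+1}\le\frac1{(k+1)\theta},\qquad E\frac1{(Y+1)(Y+2)}\le\frac1{(k+1)(k+2)\theta^2}. \tag{14}$$
The claim follows. Applying (14) also to $Y_1$, we get
$$EA_{j\wedge J}\le n^{-2},\qquad EA'_{j\wedge J}\le n^{-2}. \tag{15}$$
Restricting (15) to $\{J\le j\}$ gives (iii) when $j=n$, and in general
$$E[m^2;J\le j]\le2/(np_j)^2. \tag{16}$$

For (ii), let $w_j=\tilde\omega_jI(j<J)$. For $y\ge1$,
$$\frac1y\le\min\Big\{\frac2{y+1},\ \frac1{y+1}+\frac3{(y+1)(y+2)}\Big\}. \tag{17}$$
By (13), (15) and (17),
$$v_j\le Ew_j^2\le\frac1{n^2p_j}\min\Big\{2,\ 1+\frac3{r_jp_j}\Big\}.$$
The difference $\tilde\omega_j-w_j=I(J\le j)m/r_J$ has $L^2$ norm at most $\sqrt2/(nr_jp_j)$ by (16). Since $w_j=w_jd_j$, the Cauchy–Schwarz inequality gives
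$$Ew_j^2\ge\frac{(Ew_j)^2}{p_j}\ge\frac1{n^2p_j}\Big(1-\frac{2\sqrt2}{r_jp_j}\Big).$$
As $w_j(\tilde\omega_j-w_j)=0$, we obtain $n^2E\tilde\omega_j^2=1/p_j+O(r_j^{-1}p_j^{-2})$.

Next apply (i) with $\phi_l=I(l\ge j)$, noting that $\tilde q_n=1$ and $v_n=0$. This gives $ES_j=r_j/n$ and
$$\operatorname{Var}S_j=\sum_{l<j}v_l\frac{r_j^2}{r_{l+1}^2}\le\frac{4r_j}{n^2p_j}.$$
The estimate for $v_j=E\tilde\omega_j^2-ES_j^2/r_j^2$ follows.

Finally, $r_j^2u_j=r_jE[Y_j^{-1};Y_j>0]-P(Y_j>0)$, where $Y_j$ is binomial $(r_j,p_j)$. Bound the expectation above by (14) and (17), and below by $P(Y_j>0)^2/(r_jp_j)$. Since $P(Y_j=0)\le1/(r_jp_j)$, this completes (ii). ∎

**Proof of Theorem 1**

We apply Proposition 2 conditionally on the lifetimes, with $t_j=T_{(j)}$ and $\phi_j=\phi(t_j)$. No constant or remainder bound in Steps 1 and 2 depends on their joint law.

*Step 1: the completed density estimator.* Let $\tilde f=\sum_j\tilde\omega_j\phi_j$. By Proposition 2(i),
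$$E\|\tilde f-f\|^2=M^\circ+Q(\phi),\qquad Q(\psi):=E\sum_jv_j\|\psi_j-\bar\psi_{j+1}\|^2,$$
where $\psi_j=\psi(t_j)$. Note that $Q^{1/2}$ is a seminorm. Since $p_j$ is nonincreasing,
$$\|\bar\psi_{j+1}\|p_j^{-1/2}\le r_{j+1}^{-1}\sum_{l>j}\|\psi_l\|p_l^{-1/2}.$$
Hardy's inequality $\sum_k(k^{-1}\sum_{i\le k}x_i)^2\le4\sum_kx_k^2$ and the bound $v_j\le2/(n^2p_j)$ now give
$$Q(\psi)\le\frac{18}n\int\|\psi\|^2\frac fp. \tag{18}$$
In particular $Q(\phi)\lesssim\varepsilon$.

Fix $\eta>0$ and take $\psi(t)=\phi(t)I\{t\ge\eta,\ p(t)\ge\eta\}$. By (18), Lemma 1(ii) and (C3), $Q(\phi-\psi)\le\kappa(\eta)\varepsilon$, where $\kappa(\eta)\to0$ as $\eta\to0$.

Only indices with $p_j\ge\eta$ contribute to $Q(\psi)$, and $\|\psi_j\|^2\lesssim_\eta b^{-1/2}$. By Proposition 2(ii) and dominated convergence,
$$E\sum_jv_j\|\psi_j\|^2=\frac1n\int\|\psi\|^2f\,\frac{1-p}p+O_\eta\Big(\frac{\varepsilon\log n}n\Big)=\varepsilon\{W_\eta+o(1)\},$$
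where $W_\eta\to W$ as $\eta\to0$. Also $0\le\bar\psi_{j+1}\le nf_b^\circ/r_{j+1}$ pointwise, so
$$\sum_jv_j\|\bar\psi_{j+1}\|^2\lesssim_\eta n^{-2}\sum_{k\ge1}\min\{b^{-1/2},\,n^2\|f_b^\circ\|^2k^{-2}\}\le2\varepsilon b^{1/4}\|f_b^\circ\|.$$
We have $E\|f_b^\circ\|\le\|f\|+\sqrt{M^\circ}$. Bound the cross term in $Q(\psi)$ by Cauchy–Schwarz, and let $n\to\infty$ and then $\eta\to0$. This gives
$$Q(\phi)=\varepsilon W+o(\varepsilon)(1+\sqrt{M^\circ}). \tag{19}$$

*Step 2: the unassigned mass.* Put
$$\Delta=\hat f_b-\tilde f=m\{\iota\phi(X_{(n)})-\bar\phi_J\}.$$
If $m>0$, then $J\le n$ and $X_{(n)}\le t_J$. Fix $s\in(0,\tau)$. On $\{X_{(n)}<s\}$ the data are unchanged when each $T_i$ is replaced by $T_i\wedge s$. Proposition 2(iii), applied to these truncated lifetimes, gives
$$E[\|\Delta\|^2;X_{(n)}<s]\lesssim b^{-1}\{np(s)\}^{-2}=\varepsilon^2/p(s)^2.$$

In Case I, choose $s>a'$. Then $\Delta=0$ on $\{X_{(n)}\ge s\}$, so $E\|\Delta\|^2\lesssim\varepsilon^2$.

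In Case II, suppose $X_{(n)}\ge s$ and $m>0$. Jensen's inequality, Lemma 1(ii) and the bound $p_J/p_l\ge1$ for $l\ge J$ give
$$\|\Delta\|^2\lesssim\frac{m^2p_J}{r_J}\,b^{-1/2}\sum_{l:\,t_l\ge s}\frac{t_l^{-1/2}+\iota s^{-1/2}}{p_l}.$$
Here $p_n>0$ almost surely. By Proposition 2(iii), the expectation is at most
$$\varepsilon\int_s^\infty(t^{-1/2}+\iota s^{-1/2})\frac{f(t)}{p(t)}\,dt.$$
The integral tends to zero as $s\uparrow\tau$, because $F(\tau)=1$ in Case II. Hence $E\|\Delta\|^2=o(\varepsilon)$.

In both cases,
$$|M-M^\circ-Q(\phi)|\le E\|\Delta\|^2+2\{(M^\circ+Q(\phi))E\|\Delta\|^2\}^{1/2}.$$
With (19), this proves (a) and (b).

*Step 3: the hazard rate.* Let $\Omega=\{1-F_n(a')\ge c\}$. By (8), its complement contributes $O(n^{-2}b^{-1}\log^2n)=o(\varepsilon)$ to either risk.

Put $\tilde h=\sum_j\tilde q_j\phi_j$. It differs from $\hat h_b$ only if every individual with $T_i>a'$ has $C_i<a'$. On $\Omega$ this has conditional probability at most $\{1-p(a')\}^{cn}$, which is negligible. By Proposition 2(i), the conditional risk of $\tilde h$ is
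$$\|h_b^\circ-h\|^2+\sum_ju_j\|\phi_j\|^2.$$
Even with ties, $|r_j/n-\bar F(t_j)|\le D_n$. On $\Omega$, for $t_j\le a'$, we also have $r_j\ge cn$. Proposition 2(ii) then gives
$$n^2u_j=\ell(t_j)^2(1-p_j)/p_j+O(D_n+n^{-1}).$$
The $T_i^{-1/2}$ are identically distributed and integrable, so $\max_iE[T_i^{-1/2}(D_n+I_{\Omega^c})]\to0$. Lemma 1(ii) now yields $E[\sum_ju_j\|\phi_j\|^2;\Omega]=\varepsilon\{W+o(1)\}$. ∎

Each part of Theorem 1 implies
$$M=M^\circ+\varepsilon W+o(M^\circ+\varepsilon). \tag{20}$$

For mixing sequences we use two tools from Rio (2017, Chapters 1 and 2). First, if $\sum_i|g_i|\le c$ pointwise, then
$$\Big|\sum_i\operatorname{Cov}\{g_i(T_1),g_i(T_{1+k})\}\Big|\le4c^2\alpha(k). \tag{21}$$
To see this, apply the covariance inequality for bounded variables to $\sum_i\pm g_i$ and average over independent signs. Second, if $|g|\le1$ and $Eg(T_1)=0$, then, with $\alpha(0)=1/2$,
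$$E\Big(\sum_{i\le n}g(T_i)\Big)^4\lesssim n^2\Big(\sum_{k<n}\alpha(k)\Big)^2+n\sum_{k<n}(k+1)^2\alpha(k). \tag{22}$$

**Lemma 2.** *Under Conditions 1 and 2, if $(T_i)$ is stationary and $\alpha(k)=O(k^{-2})$, then*
$$M=b^2B+\varepsilon W+\operatorname{Var}N(\ell)+o\{b^2+\varepsilon+\operatorname{Var}N(\ell)\}.$$

**Proof of Lemma 2**

For the density, $f_b^\circ=N(\ell)$, so (12) and (20) suffice.

For the hazard rate, (22) and a finite grid give $P(D_n>\eta)=O(n^{-2})$ for each $\eta>0$. Thus (8) holds.

We bound $ED_n^2$ by chaining, as in Rio (2017, Chapter 7). Let $\nu$ be the empirical measure of the $F(T_i)$ minus Lebesgue measure. By (21), $\sum_IE\nu(I)^2\lesssim1/n$, where $I$ runs over the dyadic intervals of any one generation. Each interval $(0,i2^{-k}]$ is a disjoint union of at most one interval from each generation up to $k$. Take $k=\lceil\log_2n\rceil$ and use monotonicity between grid points. Since $b^2+\varepsilon\ge n^{-4/5}$,
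$$ED_n^2\lesssim n^{-1}\log^2n=o(b^2+\varepsilon).$$

Let $\eta\le\bar F(a')/2$. On $\{D_n\le\eta\}$ we have $|h_b^\circ-N(\ell)|\lesssim D_nN(\ell)$ pointwise. As $\|EN(\ell)\|\lesssim1$,
$$E\|h_b^\circ-N(\ell)\|^2\lesssim ED_n^2+\eta^2\operatorname{Var}N(\ell)+o(\varepsilon).$$
Since $\eta$ is arbitrary, (12) and (20) finish the proof. ∎

**Proof of Theorem 2**

Monotonicity and summability of $\alpha(k)^{1/2}$ give $\alpha(k)=o(k^{-2})$, so Lemma 2 applies. Put $g_x(t)=K_{x,b}(t)\ell(t)I(t\le a')$ for $x\le a$, and $g_x=0$ for $x>a$. Then
$$n\operatorname{Var}N(\ell)=c_0+2\sum_{k=1}^{n-1}(1-k/n)c_k,\qquad c_k=\int\operatorname{Cov}\{g_x(T_1),g_x(T_{1+k})\}\,dx.$$

We claim that $b^{1/2}|c_k|\lesssim\alpha(k)^{1/2}$, uniformly in $k\ge1$. We may assume $\alpha(k)>0$. By (11), $Eg_x(T_1)^2\lesssim(bx)^{-1/2}$, which handles the range $x\le\alpha(k)$.

For the remaining range, put $y_0=\{\alpha(k)/b\}^{1/2}$ and $\tilde g_y=(2by)^{1/2}g_{by^2}$. The integral over this range equals
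$$\int_{y_0}^{y_0+1}\sum_{i\ge0}\operatorname{Cov}\{\tilde g_{y+i}(T_1),\tilde g_{y+i}(T_{1+k})\}\,dy.$$
By (11), $\sum_i|\tilde g_{y+i}|\lesssim(by_0)^{-1/2}$. So (21) bounds the integral by a multiple of $\alpha(k)/(by_0)=b^{-1/2}\alpha(k)^{1/2}$. This proves the claim.

For fixed $k\ge0$, Lemma 1(ii) gives
$$b^{1/2}c_k\to E\Big[\frac{\ell(T_1)^2I(T_1=T_{1+k}<a)}{2\sqrt{\pi T_1}}\Big].$$
Here a multiple of $T_1^{-1/2}+T_{1+k}^{-1/2}$ dominates, and the centering term $b^{1/2}\|EN(\ell)\|^2$ tends to zero. For $k=0$ the limit is $V-W$. Dominated convergence in $k$ shows that $U<\infty$ and $\operatorname{Var}N(\ell)/\varepsilon\to V-W+U$. Lemma 2 gives (9), and $b^*$ follows by differentiation. ∎

**Proof of Proposition 1**

*Construction.* Replace $\lambda_k$ by $c\min(\lambda_k,k^{-2})$. By Cauchy condensation, $\sum\lambda_k^{1/2}$ still diverges. Choose $c\le1/2$ so small that on $(0,c]$ the function $F^{-1}$ is continuous, is less than $a$, and satisfies $F^{-1}(u)\lesssim u$.

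For $j\ge0$, let $\mu_j=\lambda_{2^j}$ and $I_j=(\mu_{j+1},\mu_j]$. Divide each $I_j$ into finitely many intervals, called cells, to be chosen below.

Let $(\xi_i)_{i\in\mathbb Z}$ be i.i.d. marks. A mark equals a given cell $I\subset I_j$ with probability $2^{-j}|I|$, and is then active at times $i,\dots,i+2^j-1$. Otherwise it is void. At any given time, some mark is active with probability at most $\mu_0\le1/2$.

If a mark is active at time $t$, draw $U_t$ uniformly from the cell of the latest active mark. This part of the law of $U_t$ has a subdensity $g\le1$. If no mark is active, draw $U_t$ from the density proportional to $1-g$ on $(0,1)$, which is at most 2. All draws use separate independent random numbers. Then $U_t$ is uniform, and $T_t=F^{-1}(U_t)$ is stationary with density $f$ and no ties.

Voiding all marks at sites $i\le0$ produces a version of $(T_t)_{t\ge k}$ that is independent of $(T_t)_{t\le0}$. It differs from the original only if one of those marks is active at time $k$. Hence
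$$\alpha(k)\le\sum_{j:\,2^j>k}|I_j|\le\lambda_k.$$

*Variance.* Put $\chi(u)=(\phi\ell)(F^{-1}(u))$, and let $\chi_I$ be its average over a cell $I$. Let $\Sigma=\sum_{t=1}^n\chi(U_t)=nN(\ell)$. The centered variables $E(\Sigma\mid\xi_i)$ are orthogonal, and a mark is void with probability at least $1/2$. Therefore
$$\operatorname{Var}\Sigma\ge\frac12\sum_i\sum_IP(\xi_i=I)\,\|E(\Sigma\mid\xi_i=I)-E(\Sigma\mid\xi_i\text{ void})\|^2.$$

Take $I\subset I_j$ with $2^{j+1}\le n$, and $1\le i\le n/2$. The difference inside the norm is
$$\sum_{t=i}^{i+2^j-1}\theta_{it}(\chi_I-\chi_{it}).$$
Here $\theta_{it}\ge1/2$ is the probability that no mark in $(i,t]$ is active at $t$. The function $\chi_{it}$ is the mean of $\chi(U_t)$ given that no mark in $[i,t]$ is active at $t$. This conditional law has density at most 3, so $\|\chi_{it}\|\le3\|EN(\ell)\|\le c_1$. The difference thus has norm at least $2^{j-1}(\|\chi_I\|-c_1)_+$.

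For any finite set $\mathcal J$ of indices with $2^{j+1}\le n$, it follows that
$$\frac{\operatorname{Var}N(\ell)}\varepsilon\gtrsim\Theta_{\mathcal J}(b):=b^{1/2}\sum_{j\in\mathcal J}2^j\sum_{I\subset I_j}|I|(\|\chi_I\|^2-2c_1^2).$$
The constants do not depend on the cells.

*Choice of cells.* As the cells shrink, $\sum_{I\subset I_j}|I|\|\chi_I\|^2\to\int_{I_j}\|\chi\|^2$. The convergence is uniform for $b$ in compact subsets of $(0,\infty)$, by joint continuity of $\chi$ in $(b,u)$. Call the resulting limit $\Theta_{\mathcal J}^\infty(b)$. By Fatou's lemma and Lemma 1(ii),
$$\liminf_{b\to0}\Theta_{\mathcal J}^\infty(b)\gtrsim\sum_{j\in\mathcal J}2^j\frac{\mu_j-\mu_{j+1}}{\sqrt{\mu_j}}\ge\sum_{j\in\mathcal J}2^j(\sqrt{\mu_j}-\sqrt{\mu_{j+1}}).$$
The sum over all $j$ is at least $\frac12\sum_j2^j\sqrt{\mu_j}=\infty$.

We can therefore choose disjoint finite sets $\mathcal J_s$ and numbers $b_s\downarrow0$ such that, for $b\le b_s$,
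$$\Theta^\infty_{\mathcal J_s}(b)\ge s+1,\qquad\max_{j\in\mathcal J_s}2^{j+1}\le b^{-1/2}.$$
Then take the cells for $j\in\mathcal J_s$ so small that $\Theta_{\mathcal J_s}\ge s$ on $[b_{s+1},b_s]$. Under (C2), eventually $b^{-1/2}\le n$, so $\kappa_n=\operatorname{Var}N(\ell)/\varepsilon\to\infty$. Lemma 2 gives $M\gtrsim b^2+\kappa_n\varepsilon\ge\kappa_n^{4/5}n^{-4/5}$. ∎

**Proof of Theorem 3**

Let $\bar Z=n^{-1}\sum_iZ_i$ and $s_n^2=n^{-1}\sum_{|k|<n}\varrho(k)^2$. Then $s_n^2\log^2n=o(\sigma_n^2)$.

Let $H_j$ be the orthonormal Hermite polynomials. For $w$ bounded on $[0,a']$, put
$$g_j(w)=E\{\phi(T_1)w(T_1)H_j(Z_1)\}=\mathcal K\{fwH_j(z)I_{[0,a']}\}.$$
Since $\int fH_j(z)^2=1$ and $fw$ is bounded, Lemma 1(iii) gives $\|g_j(w)\|\lesssim1$ uniformly in $j$. It also gives $g_j(w)\to fwH_j(z)$ in $L^2[0,a]$.

The Hermite expansion yields the orthogonal decomposition
$$N(w)=g_0(w)+\bar Zg_1(w)+e(w).$$
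The summands of $e(w)$ have integrated covariance $\sum_{j\ge2}\varrho(k)^j\|g_j(w)\|^2$ at lag $k$. For $k\ne0$ this is $O(\varrho(k)^2)$, because $\sup_{k\ge1}|\varrho(k)|<1$. With Lemma 1(ii) for lag zero,
$$E\|e(\ell)\|^2=\varepsilon(V-W)+o(\varepsilon+\sigma_n^2),\qquad\operatorname{Var}N(w)\lesssim\varepsilon+\sigma_n^2. \tag{23}$$
Together with (12) and (20), this proves (10) for the density.

For the hazard rate, let $\Omega=\{D_n\le\eta,\ |\bar Z|\le\eta\}$ with $\eta\le\bar F(a')/2$. The covariance matrix of $(Z_1,\dots,Z_n)$ has norm $O(n^{1-\gamma})$. Gaussian concentration, applied to finitely many Lipschitz approximations of indicators, gives $P(\Omega^c)=O(e^{-c_\eta n^\gamma})$. Thus (8) holds and $\Omega^c$ is negligible.

We need a mean square form of the reduction principle of Dehling and Taqqu (1989). Put
$$D_n'=\sup_t|F_n(t)-F(t)+\bar Z\Phi'(z(t))|.$$
With $\nu$ as in Lemma 2, let $\nu'(I)=\nu(I)-\bar Z\int_I\Phi^{-1}$. Its summands have Hermite rank at least two, so $E\nu'(I)^2\le s_n^2|I|$. The same chaining argument, with uniform continuity of $\Phi'\circ\Phi^{-1}$ between grid points, gives
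$$ED_n'^2\lesssim s_n^2\log^2n+n^{-2}+o(\sigma_n^2)=o(\sigma_n^2).$$

Let $w_1=\Phi'(z)\ell^2$. On $\Omega$, for $t_j\le a'$, we have $r_j/n=\bar F(t_j)+\bar Z\Phi'(z(t_j))+O(D_n')$. Hence
$$n/r_j=\ell(t_j)-\bar Zw_1(t_j)+O(D_n'+\eta|\bar Z|).$$
Set $h^\sharp=N(\ell)-\bar Zg_0(w_1)$. Since $D_n'\le2\eta$ on $\Omega$, on that event
$$\|h_b^\circ-h^\sharp\|\lesssim D_n'+\eta\{|\bar Z|+\|N(\ell)-g_0(\ell)\|+\|N(w_1)-g_0(w_1)\|\}.$$
As $\eta$ is arbitrary, (23) gives $E\|h_b^\circ-h^\sharp\|^2=o(\varepsilon+\sigma_n^2)$.

Finally, the decomposition
$$h^\sharp=g_0(\ell)+\bar Z\{g_1(\ell)-g_0(w_1)\}+e(\ell)$$
is orthogonal, and $g_1(\ell)-g_0(w_1)\to h\{z-\Phi'(z)/\bar F\}$. Now (12), (23) and (20) give (10). ∎

## References

BOUEZMARNI, T., A. EL GHOUCH, AND M. MESFIOUI (2011): "Gamma Kernel Estimators for Density and Hazard Rate of Right-Censored Data," *Journal of Probability and Statistics*, Article 937574.

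BOUEZMARNI, T., AND J. ROMBOUTS (2006): "Density and Hazard Rate Estimation for Censored and α-mixing Data Using Gamma Kernels," Cahier IEA-06-16, HEC Montréal (the version discussed here). Published in *Journal of Nonparametric Statistics*, 20 (2008), 627–643.

BREUIL, L., AND S. KAAKAÏ (2025): "Nonparametric Hazard Rate Estimation with Associated Kernels and Minimax Bandwidth Choice," arXiv:2509.24535.

CAI, Z. (1998): "Kernel Density and Hazard Rate Estimation for Censored Dependent Data," *Journal of Multivariate Analysis*, 67, 23–34.

CHEN, S. (2000): "Probability Density Function Estimation Using Gamma Kernels," *Annals of the Institute of Statistical Mathematics*, 52, 471–480.

DEHLING, H., AND M. TAQQU (1989): "The Empirical Process of Some Long-Range Dependent Sequences with an Application to U-Statistics," *Annals of Statistics*, 17, 1767–1783.

GILL, R. (1980): *Censoring and Stochastic Integrals*. Mathematisch Centrum, Amsterdam.

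HALL, P., AND J. HART (1990): "Convergence Rates in Density Estimation for Data from Infinite-Order Moving Average Processes," *Probability Theory and Related Fields*, 87, 253–274.

HALL, P., S. LAHIRI, AND Y. TRUONG (1995): "On Bandwidth Choice for Density Estimation with Dependent Data," *Annals of Statistics*, 23, 2241–2263.

KAPLAN, E., AND P. MEIER (1958): "Nonparametric Estimation from Incomplete Observations," *Journal of the American Statistical Association*, 53, 457–481.

LI, X., AND D. SMALL (2023): "Randomization-Based Test for Censored Outcomes: A New Look at the Logrank Test," *Statistical Science*, 38; arXiv:2107.02849.

LIANG, H., V. MAMMITZSCH, AND J. STEINEBACH (2005): "Nonlinear Wavelet Density and Hazard Rate Estimation for Censored Data under Dependent Observations," *Statistics and Decisions*, 23, 161–180.

LIEBSCHER, E. (2002): "Kernel Density and Hazard Rate Estimation for Censored Data under α-Mixing Condition," *Annals of the Institute of Statistical Mathematics*, 54, 19–28.

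LOUDY, I., K. PAMBO BELLO, S. BOUKA, AND G. NKIET (2026): "Nonparametric Estimation of a Common Marginal Hazard Function under Censoring and Spatio-Temporal Dependence," arXiv:2611.28953.

MAURO, D. (1985): "A Combinatoric Approach to the Kaplan-Meier Estimator," *Annals of Statistics*, 13, 142–149.

OUIMET, F. (2026): "Minimax Properties of Gamma Kernel Density Estimators under $L^p$ Loss and β-Hölder Smoothness of the Target," arXiv:2602.10103.

RIO, E. (2017): *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, Berlin.

ROBINS, J., AND A. ROTNITZKY (1992): "Recovery of Information and Adjustment for Dependent Censoring Using Surrogate Markers," in *AIDS Epidemiology: Methodological Issues*, 297–331. Birkhäuser, Boston.

SKÖLD, M., AND G. ROBERTS (2003): "Density Estimation for the Metropolis–Hastings Algorithm," *Scandinavian Journal of Statistics*, 30, 699–718.
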